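# A directional criterion for the Aubin property of parameterized variational systems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Outrata gave a directional sufficient condition for the Aubin property of finite-dimensional variational systems with non-ample parameterization. We extend it to Hilbert spaces. Their reducibility, nondegeneracy and closed-graph hypotheses are kept. We add three hypotheses that are void in finite dimensions: a Gårding inequality, compactness of the parameter derivative, and either finitely many constraints or a convex constraint set with directionally differentiable projection. The linearized system has to be solved in only one direction, or in two if the parameter is scalar. The variant of the criterion that does not assume subregularity is necessary and sufficient for the Aubin property to hold for all $C^1$ base mappings with the given value and derivative. For lattice cones, such as that of the obstacle problem, and self-adjoint linearizations, it becomes a comparison of two Morse indices.

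We study the *generalized equation* (GE)

$$0\in M(p,x):=H(p,x)+\hat N_\Gamma(x),\qquad \Gamma=g^{-1}(D).\tag{1}$$

The parameter $p$ and the unknown $x$ range over real Hilbert spaces $P\neq\{0\}$ and $X$. The mapping $H$ is $C^1$, $g$ is $C^2$ and $D$ is closed. Let $S(p)$ be the solution set of (1), and fix $(\bar p,\bar x)\in\operatorname{gph}S$.

We want to recognize the Aubin property of $S$ when $\nabla_pH(\bar p,\bar x)$ is not surjective. In an obstacle or contact problem with finitely many parameters it never is.

The closest earlier result is [GO17, Theorem 5], which rests on [GO16]. It was extended to implicit constraints and to the relative Aubin property in [GO20, BGO20]. These are sufficient conditions in finite dimensions. The finite-dimensional characterizations in [DR96, MS25, GO26] concern canonical perturbations. In Hilbert spaces, [MN14] treats full stability, where the solution is locally unique, and [CV17] uses non-directional coderivatives.

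Our main result is Theorem 3. It is stated under assumptions (A1)–(A4) below, contains [GO17, Theorem 5], and improves it in four respects.

1) The spaces may be infinite-dimensional. The new assumptions (A3), (A4) hold automatically in finite dimensions.
2) Solvability of the linearized system for every parameter direction is replaced by the existence of one nontrivial solution, or two if $P=\mathbb R$.
3) The variant without subregularity is the weakest sufficient condition that depends on $H$ only through $H(\bar p,\bar x)$ and $\nabla H(\bar p,\bar x)$. We also find the best bound on the modulus that these data allow.
4) For lattice cones the coderivative condition follows from a test on two explicit subspaces. The two are equivalent when the linearization is self-adjoint.

**Outline**

(i) Tools from variational analysis;
(ii) General criterion for implicit multifunctions in Hilbert spaces;
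(iii) Calculus rules;
(iv) The new criterion for $S$;
(v) Conclusion.

## Ad (i) Tools

All spaces are real Hilbert spaces, identified with their duals. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $K^\circ$ for the polar cone and $\Pi_K$ for the metric projection.

**Definition.** Let $a\in\Omega$. The *tangent cone* $T_\Omega(a)$ consists of the norm limits of $(a_k-a)/t_k$ with $a_k\in\Omega$, $t_k\searrow0$. The *regular normal cone* $\hat N_\Omega(a)$ consists of all $\zeta$ with $\langle\zeta,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in\Omega$. For convex sets we write $N_\Omega$. For a multifunction $F$ and $c\in\operatorname{gph}F$ put

$$DF(c)(u)=\{b\mid (u,b)\in T_{\operatorname{gph}F}(c)\},\qquad \hat D^*F(c)(v)=\{r\mid (r,-v)\in\hat N_{\operatorname{gph}F}(c)\}.$$

**Definition.** A multifunction $R:P\rightrightarrows X$ has the *Aubin property* around $(\bar p,\bar x)\in\operatorname{gph}R$ if, for some $\kappa$, one has $d(x,R(p'))\le\kappa\|p-p'\|$ for all $(p,x)\in\operatorname{gph}R$ near $(\bar p,\bar x)$ and all $p'$ near $\bar p$. The infimum of these $\kappa$ is $\operatorname{lip}R$. A multifunction $F$ is *metrically subregular* at $(\bar s,0)\in\operatorname{gph}F$ if, for some $\kappa$, one has $d(s,F^{-1}(0))\le\kappa\,d(0,F(s))$ for $s$ near $\bar s$.

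**Definition.** Let $\mathcal J(H)$ be the set of $C^1$ mappings $\tilde H$, defined near $(\bar p,\bar x)$, that have the same value and derivative there as $H$. We say that $S$ has the *stable Aubin property* if, for every $\tilde H\in\mathcal J(H)$, the corresponding solution map $\tilde S$ has the Aubin property around $(\bar p,\bar x)$.

Besides Ekeland's principle we use the following facts.

**(F1)** [M06, Theorem 4.7]. A multifunction $R:P\rightrightarrows X$ with locally closed graph has the Aubin property around a point of its graph if and only if, for some $\ell$,

$$\|p^*\|\le\ell\|x^*\|\quad\text{for all }(p^*,x^*)\in\hat N_{\operatorname{gph}R}(s)\tag{2}$$

holds at all $s\in\operatorname{gph}R$ near that point. The infimum of these $\ell$ is $\operatorname{lip}R$.

**(F2)** [M06, Theorem 2.33]. Let $a$ be a local minimizer of a convex Lipschitz function $f$ on a locally closed set $\Omega$, and let $\varepsilon>0$. Then there are $a'\in\Omega$ and $a''$, both within $\varepsilon$ of $a$, and $\zeta\in\hat N_\Omega(a')$ with $d(-\zeta,\partial f(a''))\le\varepsilon$.

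**(F3)** [Mi76, H77]. Let $K$ be closed and convex and $\lambda\in N_K(y)$. If $\mathbb R_+(K-y)\cap[\lambda]^\perp$ is dense in $K':=T_K(y)\cap[\lambda]^\perp$, then $\Pi_K$ has the directional derivative $\Pi_{K'}$ at $y+\lambda$.

The next two lemmas are standard. Part 1) of Lemma 2 goes back to [PR98].

**Lemma 1.** *Let $R$ have closed graph, let $\gamma:[0,T]\to P$ be 1-Lipschitz, $x_0\in R(\gamma(0))$ and $\ell'>\ell$. Suppose that (2) holds at all points of $\operatorname{gph}R$ in an open set containing*

$$\{(\gamma(t),x)\mid 0\le t<T,\ \|x-x_0\|\le\ell't\}.$$

*Then there is $x\in R(\gamma(T))$ with $\|x-x_0\|\le\ell'T$.*

*Proof.* The pairs $(t,x)$ with $t\in[0,T]$, $x\in R(\gamma(t))$ and $\|x-x_0\|\le\ell't$ form a complete space under the metric $\max\{|t-t'|,\|x-x'\|/\ell'\}$. Apply Ekeland's principle with constant $1/2$ to the function $-t$. We obtain $(t,x)$ such that no pair $(t',x')$ of this space satisfies $t'>t$ and $\|x'-x\|\le\ell'(t'-t)$. If $t<T$, then (F1) at $(\gamma(t),x)$ provides such a pair. Hence $t=T$. ∎

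**Lemma 2.** *Let $K$ be closed and convex and $\lambda\in N_K(y)$.*

1) *If $\eta\in\hat D^*N_K(y,\lambda)(w)$, then $\langle\eta,w\rangle\ge0$.*
2) *If $\Pi_K$ has the directional derivative $\pi$ at $y+\lambda$, then $T_{\operatorname{gph}N_K}(y,\lambda)$ consists of the pairs $(\pi(h),h-\pi(h))$ and is maximal monotone. For any given $t_k\searrow0$, each of its points is a limit of points of $(\operatorname{gph}N_K-(y,\lambda))/t_k$.*

*Proof.* The monotone set $(\operatorname{gph}N_K-(y,\lambda))/t$ consists of the pairs $(\pi_t(h),h-\pi_t(h))$, where $\pi_t(h)=(\Pi_K(y+\lambda+th)-y)/t$ is nonexpansive in $h$. Together with Minty's theorem this gives 2).

For 1), take $h=\eta-w$, $a_t=\pi_t(h)$ and $b_t=h-a_t$. Since $\langle a_t,b_t\rangle\ge0$, we have $\|a_t-b_t\|\le\|h\|$. Therefore, as $t\searrow 0$,

$$o(1)\ge2\langle\eta,a_t\rangle-2\langle w,b_t\rangle=\|h\|^2+\langle\eta+w,a_t-b_t\rangle\ge\|h\|(\|h\|-\|\eta+w\|).$$

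So $\|\eta-w\|\le\|\eta+w\|$, which is the claim. ∎

## Ad (ii) General criterion

In this section $M(p,x)=H(p,x)+Q(x)$, where $H:P\times X\to Z$ is $C^1$ and $Q:X\rightrightarrows Z$ is a multifunction. We translate so that $(\bar p,\bar x)=0$ and $H(0)=0\in Q(0)$, and assume that $\operatorname{gph}Q$ is closed near the origin. No compactness is assumed.

Write $s=(p,x)$, $\Sigma=\operatorname{gph}S=M^{-1}(0)$, $B=\nabla_pH(0)$ and $A=\nabla_xH(0)$. Differentiability of $H$ gives

$$\hat D^*M(s,y)(v)=\nabla H(s)^*v+\{0\}\times\hat D^*Q(x,y-H(s))(v).\tag{3}$$

**Definition.** A sequence $(s_k,z_k)$ is *critical* if

$$0\ne s_k=(p_k,x_k)\to0,\qquad z_k\in Q(x_k),\qquad Bp_k+Ax_k+z_k=o(\|s_k\|).$$

A sequence $(v_k,r_k)$ is *adjoint* if $(v_k)$ is bounded and $r_k\in A^*v_k+\hat D^*Q(x_k,z_k)(v_k)$ for some critical sequence. Put

$$\ell^*=\sup\{\limsup\|B^*v_k\|\mid (v_k,r_k)\text{ adjoint},\ \limsup\|r_k\|\le1\}.\tag{4}$$

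**Theorem 1.** *Consider the following conditions.*

(a) *There is a critical sequence. If $P=\mathbb R$, there is one with all $p_k\ge0$ and one with all $p_k\le0$.*

(b) *$M$ is metrically subregular at $(0,0)$.*

(c) *For every adjoint sequence, $r_k\to0$ implies $B^*v_k\to0$.*

(d) *For every adjoint sequence, $r_k\to0$ implies $v_k\to0$.*

*Then:*

1) *Under (a), (b), (c), the map $S$ has the Aubin property around $0$, $\operatorname{lip}S\le\ell^*$, and*
$$DS(0,0)(q)=\{u\mid0\in Bq+Au+DQ(0,0)(u)\}.$$
2) *Condition (d) implies (b) and (c).*
3) *$S$ has the stable Aubin property if and only if (a) and (d) hold. In that case $\sup_{\tilde H\in\mathcal J(H)}\operatorname{lip}\tilde S=\ell^*<\infty$.*

Treating the reference point separately from its neighbors is the idea of [GO16]. The proof of 2) and the use of perturbations in 3) follow the treatment of subregularity in [G11] and [GO16, Theorem 2.6].

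*Proof of 1). Step 1: points other than the origin.* Let $0\ne s_k\to0$ in $\Sigma$, and let $\zeta_k=(p_k^*,x_k^*)\in\hat N_\Sigma(s_k)$ be unit vectors. Put $\varepsilon_k=\|s_k\|^2<1$. For $s$ near $s_k$, comparison with almost nearest points of $\Sigma$ gives

$$\langle\zeta_k,s-s_k\rangle\le\varepsilon_k\|s-s_k\|+2d(s,\Sigma).$$

With $\kappa$ from (b), the point $(s_k,0)$ is thus a local minimizer on $\operatorname{gph}M$ of

$$(s,y)\mapsto-\langle\zeta_k,s-s_k\rangle+\varepsilon_k\|s-s_k\|+2\kappa\|y\|.$$

By (F2) there are $(s_k',y_k')\in\operatorname{gph}M$ within $\varepsilon_k$ of $(s_k,0)$ and $\zeta_k'\in\hat D^*M(s_k',y_k')(v_k)$ with $\|\zeta'_k-\zeta_k\|\le2\varepsilon_k$ and $\|v_k\|\le2\kappa+\varepsilon_k$. The sequence $(s_k',y_k'-H(s_k'))$ is critical. By (3) we obtain an adjoint sequence with

$$B^*v_k-p_k^*\to0,\qquad r_k-x_k^*\to0.$$

Condition (c) therefore excludes $x_k^*\to0$. Hence, for some $\ell$, inequality (2) holds at all points of $\Sigma\setminus\{0\}$ near $0$.

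If $\ell^*<\infty$, every $\ell>\ell^*$ will do. Otherwise we could choose the normals above with $\|p_k^*\|>\ell\|x_k^*\|$. Multiplying the adjoint sequence by the bounded factors $\ell/\|p_k^*\|$ would give $\ell\le\ell^*$.

*Step 2: the origin.* Fix $\ell'>\ell$ and a small $p\ne0$. Take a critical sequence, with $p_kp\ge0$ if $P=\mathbb R$. By (b) there are $s_k'=(p_k',x_k')\in\Sigma$ with $s_k'-s_k=o(\|s_k\|)$. In particular $0\ne s_k'\to0$. We join $p_k'$ to $p$ by a path of length $\|p\|+o(1)$, parameterized by arc length, as follows.

- If $\dim P\ge2$, take a polygonal path whose inner points are nonzero.
- If $P=\mathbb R$, take the segment. It meets $0$ only if $p_k'p\le0$. In that case $|p_k'|\le|p_k'-p_k|=o(\|s_k'\|)$, so $\ell'|p_k'|<\|x_k'\|$ for large $k$.

In both cases the set displayed in Lemma 1, with $x_0=x_k'$, lies in a small ball and misses the origin. Applying the lemma and letting $k\to\infty$ yields $d(0,S(p))\le\ell'\|p\|$.

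Testing $(p^*,x^*)\in\hat N_\Sigma(0)$ along $p=tp^*$, $t\searrow0$, now gives $\|p^*\|\le\ell'\|x^*\|$. By (F1), $S$ has the Aubin property and $\operatorname{lip}S\le\ell^*$. In the formula for $DS$, the inclusion "$\subset$" follows by expanding $H$, and "$\supset$" follows from (b).

*Proof of 2).* Clearly (d) implies (c). If (b) fails, there are $s_k\to0$ and $y_k\in M(s_k)$ with $\delta_k:=d(s_k,\Sigma)>k^2\|y_k\|$. Ekeland's principle gives $(s_k',y_k')\in\operatorname{gph}M$ with $\|y_k'\|\le\|y_k\|$ and $\|s_k'-s_k\|\le\delta_k/k$ that locally minimizes

$$\|y\|+k^{-1}\|(s,y)-(s_k',y_k')\|$$

on $\operatorname{gph}M$. For $k\ge2$ we have $\|s_k'\|\ge d(s_k',\Sigma)\ge\delta_k/2$, so $0\ne y_k'=o(\|s_k'\|)$.

Apply (F2) with $\varepsilon=\|y_k'\|/k$. Subgradients of the norm at nonzero points are unit vectors. By (3) we thus obtain an adjoint sequence with $r_k\to0$ and $\|v_k\|\to1$. Hence (d) fails.

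*Proof of 3).* Conditions (a), (d) and the number $\ell^*$ depend on $H$ only through $A$ and $B$. Sufficiency and the bound $\operatorname{lip}\tilde S\le\ell^*$ therefore follow from 1) and 2). If $\ell^*$ were infinite, a diagonal choice would give a critical sequence with $\|r_k\|\le2$ and $\|v_k\|\to\infty$. Division by $\|v_k\|$ would contradict (d).

Conversely, the Aubin property of $S$ implies (a). Consider an adjoint sequence and bounded linear operators $T_k:P\times X\to Z$ with $\|T_k\|\to0$. Put $t_k=\|s_k\|$ and pass to a subsequence with $t_{k+1}\le t_k/4$. Let $\chi(s)$ be a smooth function of $\|s\|^2$ that equals $1$ near $0$ and vanishes for $\|s\|\ge1/2$. Define

$$\tilde H(s)=H(s)+\sum_k\chi\Big(\frac{s-s_k}{t_k}\Big)\Big[-z_k-H(s_k)+\big(\nabla H(0)-\nabla H(s_k)+T_k\big)(s-s_k)\Big].$$

The summands have disjoint supports. The $k$-th one is uniformly $o(t_k)$ and its derivative is uniformly $o(1)$. Thus $\tilde H\in\mathcal J(H)$, $\tilde H(s_k)=-z_k$ and $\nabla\tilde H(s_k)=\nabla H(0)+T_k$.

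For $\tilde M=\tilde H+Q$, every element of $\hat D^*\tilde M(s_k,0)(v_k)$ is a regular normal to $\tilde M^{-1}(0)$. So (3) gives

$$(B^*v_k,r_k)+T_k^*v_k\in\hat N_{\operatorname{gph}\tilde S}(s_k).\tag{5}$$

If (d) fails, we may assume $\|v_k\|=1$ and $r_k\to0$. Choose $e_k\to0$ with $B^*v_k+e_k\ne0$, and put $T_ks=\langle(e_k,-r_k),s\rangle v_k$. The normal (5) is then $(B^*v_k+e_k,0)$, so $\tilde S$ lacks the Aubin property by (F1).

Finally, take a sequence admissible in (4), pass to a subsequence realizing $\limsup\|B^*v_k\|$, and put $T_k=0$. By (5) and (F1), $\operatorname{lip}\tilde S\ge\limsup\|B^*v_k\|$. ∎

## Ad (iii) Calculus rules

We return to (1), with $g:X\to W$ and $D\subset W$. The first two assumptions are those of [GO17].

**A1:** Near $g(\bar x)$ one has $D=h^{-1}(\Theta)$, where $\Theta\subset Y$ is closed, $h:W\to Y$ is $C^2$ and $\nabla h(g(\bar x))$ is surjective.

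**A2:** $\operatorname{rge}\nabla g(\bar x)+\ker\nabla h(g(\bar x))=W$.

Put $G=h\circ g$, $\bar y=G(\bar x)$ and $C=\nabla G(\bar x)$. Then $C$ is surjective, with right inverse $C^+=C^*(CC^*)^{-1}$, and $C^*$ is bounded below. Near $\bar x$ we have $\hat N_\Gamma(x)=\nabla G(x)^*\hat N_\Theta(G(x))$ by [M06, Corollary 1.15].

Let $\mathcal L(p,x,\lambda)=H(p,x)+\nabla G(x)^*\lambda$, and let $\bar\lambda\in\hat N_\Theta(\bar y)$ be the unique multiplier with $\mathcal L(\bar p,\bar x,\bar\lambda)=0$. From now on

$$A=\nabla_x\mathcal L(\bar p,\bar x,\bar\lambda),\qquad B=\nabla_pH(\bar p,\bar x).$$

Throughout we assume that $\operatorname{gph}\hat N_\Theta$ is closed near $(\bar y,\bar\lambda)$. This is the local form of the closed-graph hypothesis on $M$ in [GO17], and it is automatic for convex $\Theta$. The remaining assumptions always hold in finite dimensions.

**A3:** $B$ is compact, and $A$ satisfies a Gårding inequality: there are $\alpha>0$ and a compact linear operator $L$ with $\langle(A+L)v,v\rangle\ge\alpha\|v\|^2$ for all $v\in X$.

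**A4:** Either $\dim Y<\infty$, or $\Theta$ is convex and $\Pi_\Theta$ is directionally differentiable at $\bar y+\bar\lambda$.

Put $\mathcal G_t=(\operatorname{gph}\hat N_\Theta-(\bar y,\bar\lambda))/t$ for $t>0$ and $\mathcal G_0=T_{\operatorname{gph}\hat N_\Theta}(\bar y,\bar\lambda)$. For $t\ge0$ define

$$F_t(u)=\{Au+C^*\xi\mid(Cu,\xi)\in\mathcal G_t\}.$$

**Lemma 3.** *Assume (A1), (A2) and put $Q(x)=C^*(\hat N_\Theta(\bar y+Cx)-\bar\lambda)$. There are a local $C^2$ diffeomorphism $\Psi$ with $\Psi(\bar x)=0$, $\nabla\Psi(\bar x)=I$ and a $C^1$ mapping $H_0$ with $H_0(0)=0$, $\nabla H_0(0)=(B,A)$ such that, near $(\bar p,\bar x)$,*

$$M(p,x)=\nabla\Psi(x)^*\big[H_0(p-\bar p,\Psi(x))+Q(\Psi(x))\big].$$

*The graph of $Q$ is closed near the origin, $DQ(0,0)(u)=\{C^*\xi\mid(Cu,\xi)\in\mathcal G_0\}$, and*

$$\hat D^*Q(x,C^*(\lambda-\bar\lambda))(v)=C^*\hat D^*\hat N_\Theta(\bar y+Cx,\lambda)(Cv).\tag{6}$$

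*Proof.* Let $\Psi(x)=x-\bar x+C^+(G(x)-\bar y-C(x-\bar x))$, so that $G=\bar y+C\Psi$. Define

$$H_0(p-\bar p,\Psi(x))=(\nabla\Psi(x)^*)^{-1}\mathcal L(p,x,\bar\lambda).$$

The identity for $M$ follows from $\nabla G=C\nabla\Psi$. The derivative of $H_0$ is as stated because $\mathcal L$ vanishes at the reference point.

The graph of $Q$ is the sum of $\ker C\times\{0\}$ and the image of $\mathcal G_1$ under $(d,\xi)\mapsto(C^+d,C^*\xi)$. This map is an isomorphism of $Y\times Y$ onto $(\ker C)^\perp\times(\ker C)^\perp$, which gives closedness and the formula for $DQ$. It also shows that $(x^*,-v)$ is a regular normal to $\operatorname{gph}Q$ exactly when $x^*=C^*\eta$ and $(\eta,-Cv)$ is a regular normal to $\mathcal G_1$ at the corresponding point. ∎

The passage from $H$ to $H_0$ maps $\mathcal J(H)$ onto $\mathcal J(H_0)$. It preserves subregularity, the Aubin property, its modulus and $DS$. We may therefore apply Theorem 1 to $H_0+Q$, and $\ell^*$ will refer to this mapping.

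**Definition.** For $(Cu,\xi)\in\mathcal G_0$, the *adjoint set* $\mathcal A(u,\xi)$ consists of all $v$ for which there are sequences with

$$\begin{gathered}t_k\searrow0,\qquad\mathcal G_{t_k}\ni(d_k,\xi_k)\to(Cu,\xi),\qquad v_k\rightharpoonup v,\\ \eta_k\in\hat D^*\hat N_\Theta(\bar y+t_kd_k,\bar\lambda+t_k\xi_k)(Cv_k),\qquad A^*v_k+C^*\eta_k\to0.\end{gathered}\tag{7}$$

This mixture of weak and norm convergence is borrowed from the mixed coderivatives of [M06, G13]. The sequence $(\eta_k)$ in (7) is bounded. In finite dimensions $\mathcal A(u,\xi)$ is therefore the solution set of

$$0\in A^*v+C^*D^*\hat N_\Theta\big((\bar y,\bar\lambda);(Cu,\xi)\big)(Cv),\tag{8}$$

where $D^*$ is the directional limiting coderivative used in [GO17].

**Lemma 4.** *Assume (A1)–(A4) and let $t_k\searrow0$.*

1) *Under the second alternative of (A4), each point of $\operatorname{gph}F_0$ is a limit of points of $\operatorname{gph}F_{t_k}$.*
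2) *If $(u_k)$ is bounded, $(Cu_k,\xi_k)\in\mathcal G_{t_k}$ and $Au_k+C^*\xi_k\to b$, then a subsequence of $(u_k,\xi_k)$ converges in norm. Its limit satisfies $(Cu,\xi)\in\mathcal G_0$ and $Au+C^*\xi=b$.*
3) *If (7) holds with $v=0$, then $v_k\to0$.*

*Proof.* 1) Let $(Cu,\xi)\in\mathcal G_0$. Lemma 2 gives $\mathcal G_{t_k}\ni(d_k,\xi_k)\to(Cu,\xi)$. Take $u_k=u+C^+(d_k-Cu)$.

2) We may assume $u_k\rightharpoonup u$, so that $(A+L)u_k+C^*\xi_k\to b+Lu$. It suffices to prove norm convergence of a subsequence of $(u_k)$. If $\dim Y<\infty$, the bounded sequence $(\xi_k)$ has a convergent subsequence, and we conclude by inverting $A+L$.

Otherwise $\mathcal G_0$ is the graph of a maximal monotone operator $\mathcal N$, by Lemma 2. Since $C$ is surjective, $C^*\mathcal NC$ is maximal monotone, and so the strongly monotone operator $A+L+C^*\mathcal NC$ is surjective; see [BC17]. Choose $(u',\xi')$ with $(Cu',\xi')\in\mathcal G_0$ and $(A+L)u'+C^*\xi'=b+Lu$. Approximate it by $(u_k',\xi_k')$ as in 1). Monotonicity of $\mathcal G_{t_k}$ yields

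$$\alpha\|u_k-u_k'\|\le\|(A+L)(u_k-u_k')+C^*(\xi_k-\xi_k')\|\to0.$$

3) We have $\liminf\langle\eta_k,Cv_k\rangle\ge0$. Indeed, $Cv_k\to0$ if $\dim Y<\infty$, and Lemma 2 applies otherwise. Hence $\limsup\langle Av_k,v_k\rangle\le0$. As $Lv_k\to0$, the Gårding inequality gives $v_k\to0$. ∎

We now decide when $\mathcal A(u,\xi)=\{0\}$ for unilateral constraints.

**L:** $Y$ is separable and is a vector lattice in which $y\mapsto|y|$ is norm continuous, and $\Theta$ is the positive cone $Y_+$.

Examples are $\mathbb R^s$, $\ell^2$, $L^2(\Omega)$, $H^1(\Omega)$, $H^1_0(\Omega)$ and their finite products. Under (L), the cone $Y_+$ is closed, the lattice operations are continuous, and $\||y|\|\le c\|y\|$ for some $c$.

An *ideal* is a subspace $E$ such that $|y|\le|e|$ and $e\in E$ imply $y\in E$. The closure of an ideal is an ideal, since $|y|\le|e|$ and $e_k\to e$ give $y^\pm\wedge|e_k|\to y^\pm$. For closed ideals $E'\subset E$ put

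$$K(E',E)=\{y\in E\mid y^-\in E'\}=E'+(E\cap Y_+).$$

This is a closed convex cone with lineality space $E'$ and linear span $E$. In particular $Y_+=K(\{0\},Y)$. Let $E'[y]$ be the smallest closed ideal containing $E'$ and $y$, and put $E_\lambda=\{e\in E\mid\langle\lambda,|e|\rangle=0\}$.

The next lemma is a form of the classical polyhedricity of lattice cones [Mi76, H77].

**Lemma 5.** *Assume (L), let $K=K(E',E)$ and $\lambda\in N_K(y)$. Then $E'[y]\subset E_\lambda$ are closed ideals, $\Pi_K$ is directionally differentiable at $y+\lambda$, and*

$$T_{\operatorname{gph}N_K}(y,\lambda)=\operatorname{gph}N_{K'},\qquad K'=T_K(y)\cap[\lambda]^\perp=K(E'[y],E_\lambda).$$

*Proof.* The functional $\lambda$ vanishes on $E'$ and at $y^+$, and it is nonpositive on $E\cap Y_+$. This gives the first assertion.

Let $J$ be the set of $e$ with $|e|\le e'+cy^+$ for some $e'\in E'$ and $c>0$. It is an ideal and is dense in $E'[y]$. For such $e$ we have $cy+e\ge-e'-cy^-$, so $cy+e\in K$. Consequently

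$$J+(E\cap Y_+)\subset\mathbb R_+(K-y)\subset K(E'[y],E).$$

Thus $T_K(y)=K(E'[y],E)$. Its intersection with $[\lambda]^\perp$ is $K(E'[y],E_\lambda)$, in which $J+(E_\lambda\cap Y_+)$ is dense. Apply (F3) and Lemma 2. ∎

So (L) implies (A4), and $\mathcal G_0=\operatorname{gph}N_{\mathcal K}$ with $\mathcal K=T_\Theta(\bar y)\cap[\bar\lambda]^\perp$. For $\xi\in N_{\mathcal K}(Cu)$ define

$$\begin{aligned}E_0&=\text{the closed ideal generated by }\bar y\text{ and }Cu,\\ E_1&=\{e\in Y\mid\langle\bar\lambda,|e|\rangle=\langle\xi,|e|\rangle=0\},\end{aligned}\qquad X_j=C^{-1}(E_j).$$

By Lemma 5, $X_0\subset X_1$.

Suppose $A=A^*$ and let $V\subset X$ be a closed subspace. The *Morse index* $\operatorname{ind}V$ is the largest dimension of a subspace of $V$ on which $\langle A\cdot,\cdot\rangle$ is negative definite. It is finite by (A3). We call $A$ *nondegenerate on* $V$ if $v\in V$ and $Av\perp V$ imply $v=0$.

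**Theorem 2.** *Assume (A1)–(A3) and (L), and let $\xi\in N_{\mathcal K}(Cu)$. Consider the statements*

(α) $\mathcal A(u,\xi)=\{0\}$;

(β) *$\langle Av,v\rangle>0$ for every nonzero $v\in X_1$ with $A^*v\perp X_0$;*

(γ) *$A$ is nondegenerate on $X_1$ and $\operatorname{ind}X_0=\operatorname{ind}X_1$.*

*Then (β) implies (α). If $A=A^*$, all three are equivalent.*

Condition (β) is a directional version of Robinson's Schur complement condition [R80]. The ideals between $E_0$ and $E_1$ play the role of the faces in [DR96] and [GO16, Theorem 2.12]. Intermediate Sobolev spaces also describe the generalized derivatives of the obstacle problem in [RW18].

*Proof of (β)⇒(α).* Take sequences as in (7) and put $(y_k,\lambda_k)=(\bar y+t_kd_k,\bar\lambda+t_k\xi_k)$. By Lemma 5, the pair $(\eta_k,-Cv_k)$ is polar to $\operatorname{gph}N_{K_k}$, where $K_k=K(\{0\}[y_k],Y_{\lambda_k})$. Hence $\eta_k\in K_k^\circ$ and $-Cv_k\in K_k$. In particular,

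$$\eta_k\perp\{0\}[y_k],\qquad\langle\lambda_k,|Cv_k|\rangle=0.\tag{9}$$

Along a subsequence, $\eta_k\rightharpoonup\eta$ and $|Cv_k|\rightharpoonup f$. Then $A^*v=-C^*\eta$ and $f\ge|Cv|$.

By (9), $\langle\bar\lambda,f\rangle=0$. So $f\in\mathcal K$ and $\langle\xi,f\rangle\le0$. On the other hand,

$$t_k\langle\xi_k,|Cv_k|\rangle=-\langle\bar\lambda,|Cv_k|\rangle\ge0,$$

so $\langle\xi,f\rangle\ge0$. Thus $f\in E_1$, and therefore $v\in X_1$.

Since $(Cu)^-\in\{0\}[\bar y]$, the ideal $E_0$ is generated by $a=\bar y+(Cu)^+$. The vectors $a_k=y_k+d_k^+$ converge to $a$ and satisfy $0\le a_k\le(1+1/t_k)y_k$. If $0\le e\le ca$ with $c>0$, then $e\wedge ca_k\in\{0\}[y_k]$ and $e\wedge ca_k\to e$. By (9), $\langle\eta,e\rangle=0$. These $e$ span a dense subspace of $E_0$, so $A^*v\perp X_0$.

By (A3), the form $\langle A\cdot,\cdot\rangle$ is weakly sequentially lower semicontinuous. With (7) and Lemma 2 this gives $\langle Av,v\rangle\le0$. Now (β) forces $v=0$.

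In the rest of the proof $A=A^*$.

*Proof of (γ)⇒(β).* Choose a negative definite subspace $N\subset X_0$ of dimension $\operatorname{ind}X_1$. Then $X_1=N\oplus N'$ with $N'=\{v\in X_1\mid Av\perp N\}$, and the form is nonnegative on $N'$. If it vanishes at $v\in N'$, the Cauchy–Schwarz inequality gives $Av\perp N'$. Then $Av\perp X_1$, so $v=0$. Every $v$ considered in (β) lies in $N'$.

*Proof of (α)⇒(γ).* For a closed convex cone $K\subset Y$ put $\Phi_K(x)=Ax+C^*N_K(Cx)$.

*Step 1. $\Phi_{K(E',E)}$ is surjective for all closed ideals with $E_0\subset E'\subset E\subset E_1$.*

Put $c=(u,Au+C^*\xi)$. There are $\kappa_0,\delta>0$ such that

$$\|v\|\le\kappa_0\|r\|\quad\text{whenever }0<t<\delta,\ \|c'-c\|<\delta,\ r\in\hat D^*F_t(c')(v).$$

Otherwise (6) would give sequences as in (7) with $\|v_k\|=1$, contradicting (α) and Lemma 4, 3).

Fix $\kappa=2\kappa_0$. Call a multifunction $F$ *$\rho$-open at* $c$ if the following holds: whenever $(x,b)\in\operatorname{gph}F$, $\|(x,b)-c\|<\rho$ and $\|b'-b\|<\rho$, there is $x'\in F^{-1}(b')$ with $\|x'-x\|\le\kappa\|b'-b\|$. Lemma 1, applied to $F_t^{-1}$ and segments, shows that all $F_t$ with $0<t<\delta$ are $\rho$-open at $c$ for $\rho=\delta/(2+\kappa)$.

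This property passes to $F_0$. Indeed, approximate $(x,b)\in\operatorname{gph}F_0$ by $(x_k,b_k)\in\operatorname{gph}F_{t_k}$ using Lemma 4, 1). For large $k$ take $x_k'\in F_{t_k}^{-1}(b')$ with $\|x_k'-x_k\|\le\kappa\|b'-b_k\|$, and extract a limit by Lemma 4, 2). So $F_0=\Phi_{\mathcal K}$ is $\rho$-open at $c$.

Parts 1) and 2) of Lemma 4 use only the Gårding inequality, the surjectivity of $C$ and (A4). Hence the same passage to the limit is valid with $(\Theta,\bar y,\bar\lambda)$ replaced by any triple $(K,y,\lambda)$ from Lemma 5. For such a triple, and $x_0$ with $Cx_0=y$, the corresponding multifunctions are

$$F_t(x)=\big(\Phi_K(x_0+tx)-Ax_0-C^*\lambda\big)/t,\qquad F_0=\Phi_{K'}.$$

Apply this to $(\mathcal K,Cu,\xi)$. Now $F_t$ is $(\rho/t)$-open at the origin. So $\Phi_{K(E_0,E_1)}$ is $r$-open at the origin for every $r>0$, and hence $r$-open at every point for every $r>0$.

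Next choose dense sequences $(e_j)$ in the unit ball of $E'$ and $(\mu_j)$ in the unit ball of $K(E,E_1)^\circ$. Put

$$e=\sum_j2^{-j}|e_j|,\qquad\mu=\sum_j2^{-j}\mu_j.$$

Then $E_0[e]=E'$, $\mu\perp E$ and $\mu\in N_{K(E_0,E_1)}(e)$. If $f\in E_1$ and $\langle\mu,|f|\rangle=0$, then every $\mu_j$ vanishes at $|f|$. By the bipolar theorem $-|f|\in K(E,E_1)$, that is, $f\in E$. Thus $(E_1)_\mu=E$.

Passing to the limit for the triple $(K(E_0,E_1),e,\mu)$ shows that $\Phi_{K(E',E)}$ is $r$-open at the origin for every $r$. In particular it is surjective.

From here on we consider closed ideals between $E_0$ and $E_1$, and write $X_E=C^{-1}(E)$ and $i(E)=\operatorname{ind}X_E$.

*Step 2. $A$ is nondegenerate on each $X_E$, and $i(E)=i(E')$ whenever $E'\subset E$ has codimension one.*

If $v\in X_E$ and $Av\perp X_E$, then $v$ is orthogonal to the range of $\Phi_{K(E,E)}$, so $v=0$. By (A3) and the Fredholm alternative, the compression of $A$ to each $X_E$ is invertible.

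If $E'$ has codimension one in $E$, we can therefore write $X_E=X_{E'}\oplus\mathbb Rv$ with $Av\perp X_{E'}$. The cone $K(E',E)$ is a half-space of $E$ bounded by $E'$. Choose the sign of $v$ so that $Cv$ belongs to it. By Step 1,

$$v=A(x'+\tau v)+C^*\nu\quad\text{with }x'\in X_{E'},\ \tau\ge0,\ \nu\in K(E',E)^\circ.$$

Multiplication by $v$ gives $\|v\|^2\le\tau\langle Av,v\rangle$. So $\langle Av,v\rangle>0$, and the two indices agree.

*Step 3. If $E$ is the intersection, or the closure of the union, of a nonempty chain of closed ideals, then some member of the chain has index $i(E)$.*

We may take $L=L^*$. In the equivalent inner product $\langle(A+L)\cdot,\cdot\rangle$, the form $\langle A\cdot,\cdot\rangle$ is represented by $I-\Lambda$ with $\Lambda$ compact and self-adjoint. Let $O_E$ be the orthogonal projection onto $X_E$ in this inner product. Then $i(E)$ is the number of eigenvalues of $O_E\Lambda O_E$ greater than $1$, counted with multiplicity. By Step 2, $1$ is not an eigenvalue.

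Since $C$ is surjective, $X_E$ is the intersection, respectively the closed union, of the subspaces belonging to the chain. Their projections converge strongly to $O_E$ as a monotone net. By compactness, the compressions of $\Lambda$ converge in norm. The number of eigenvalues greater than $1$ is therefore eventually $i(E)$.

*Step 4. $i(E_0)=i(E_1)$.*

Suppose $i(E_0)<i(E_1)$. By Step 3 and Zorn's lemma there is a maximal closed ideal $E'$ with $i(E')=i(E_0)$. For the same reason there is a minimal closed ideal $E\supset E'$ with $i(E)>i(E_0)$. No closed ideal lies strictly between $E'$ and $E$.

Let $y\in E$ with $y^-\notin E'$. The closed ideal $\{e\in E\mid|e|\wedge y^-\in E'\}$ contains $E'$ and $y^+$, but not $y^-$. It must equal $E'$, so $y^+\in E'$. With $K=K(E',E)$ we have shown that

$$E=K\cup(-K),\qquad K\cap(-K)=E'.$$

Thus $E\setminus E'$ is the disjoint union of two nonempty relatively closed sets. The complement of a closed subspace of codimension at least two is connected, so $E'$ has codimension one in $E$. This contradicts Step 2.

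Steps 2 and 4 give (γ). ∎

## Ad (iv) The new criterion

The linearization of (1) is the system

$$0=Bq+Au+C^*\xi,\qquad(Cu,\xi)\in T_{\operatorname{gph}\hat N_\Theta}(\bar y,\bar\lambda).\tag{10}$$

Under (L) its second relation reads $\xi\in N_{\mathcal K}(Cu)$. A solution $(q,u,\xi)$ with $(q,u)\ne0$ is called a *critical triple*. If $\dim P=\infty$, the zero solution also counts as critical.

**Theorem 3.** *Let (A1)–(A4) hold and let $\operatorname{gph}\hat N_\Theta$ be closed near $(\bar y,\bar\lambda)$. Consider the following conditions.*

(i) *There is a critical triple. If $P=\mathbb R$, there is one with $q\ge0$ and one with $q\le0$.*

(ii) *$M$ is metrically subregular at $(\bar p,\bar x,0)$.*

(iii) *$\mathcal A(u,\xi)\subset\ker B^*$ for every critical triple.*

(iv) *$\mathcal A(u,\xi)=\{0\}$ for every critical triple.*

*Then:*

1) *Under (i), (ii), (iii), the map $S$ has the Aubin property around $(\bar p,\bar x)$, and*
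$$DS(\bar p,\bar x)(q)=\{u\mid(q,u,\xi)\text{ solves (10) for some }\xi\}.$$
*Condition (iv) implies (ii) and (iii).*
2) *$S$ has the stable Aubin property if and only if (i) and (iv) hold. In that case $\sup_{\tilde H\in\mathcal J(H)}\operatorname{lip}\tilde S=\ell^*<\infty$.*
3) *Assume also (L). If (i) holds and every critical triple satisfies (β), then $S$ has the stable Aubin property. If moreover $A=A^*$, then $S$ has the stable Aubin property if and only if (i) holds and, for every critical triple,*
$$A\text{ is nondegenerate on }X_1\quad\text{and}\quad\operatorname{ind}X_0=\operatorname{ind}X_1.$$

The hypothesis $A=A^*$ holds whenever $H=\nabla_xf$ for a $C^2$ function $f$. The point $\bar x$ need not be a local minimizer.

*Proof.* We compare (i)–(iv) with conditions (a)–(d) of Theorem 1 for the mapping $H_0+Q$ of Lemma 3. Conditions (ii) and (b) are equivalent.

Let $(s_k,z_k)$ be a critical sequence. Put $t_k=\|s_k\|$ and write $s_k=t_k(q_k,u_k)$ and $z_k=t_kC^*\xi_k$, so that $(Cu_k,\xi_k)\in\mathcal G_{t_k}$. Along a subsequence $q_k\rightharpoonup q$. Since $B$ is compact, $Au_k+C^*\xi_k\to-Bq$. By Lemma 4, 2), along a further subsequence $(u_k,\xi_k)\to(u,\xi)$, and $(q,u,\xi)$ solves (10). This triple is critical, because $\|(q,u)\|=1$ if $\dim P<\infty$. Hence (a) implies (i).

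Now let $(v_k,r_k)$ be an associated adjoint sequence with $r_k\to0$. By (6), every weak cluster point of $(v_k)$ along the chosen subsequence lies in $\mathcal A(u,\xi)$. The same reasoning applies to every subsequence of the original sequence. So (iii) implies (c), because $B^*$ is compact, and (iv) implies (d), by Lemma 4, 3).

Conversely, let $(q,u,\xi)$ be critical, and let $t_k\searrow0$ and $\mathcal G_{t_k}\ni(d_k,\xi_k)\to(Cu,\xi)$. Put $u_k=u+C^+(d_k-Cu)$. If $(q,u)\ne0$, put $q_k=q$. Otherwise $\dim P=\infty$, and we take an orthonormal sequence $(q_k)$, so that $Bq_k\to0$. In both cases

$$s_k=t_k(q_k,u_k),\qquad z_k=t_kC^*\xi_k$$

is, for large $k$, a critical sequence. Hence (i) implies (a). By (6), any sequences satisfying (7) give an adjoint sequence with $r_k\to0$, so (d) implies (iv).

Assertions 1) and 2) now follow from Theorem 1 and Lemma 3. Assertion 3) follows from 2) and Theorem 2. ∎

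**Remark (finite dimensions).** Here (A3) and (A4) are void and $\mathcal A(u,\xi)$ is given by (8). Theorems 2 and 4 of [GO17] show that the representations $(g,D)$ and $(G,\Theta)$ of $\Gamma$ yield the same directions $(q,u)$ and the same adjoint solutions. So assertion 1) is [GO17, Theorem 5] with a weaker hypothesis (i). The correspondence in the proof also turns (4) into the point-based formula

$$\ell^*=\sup\big\{\|B^*v\|\ \big|\ (q,u,\xi)\text{ critical},\ \eta\in D^*\hat N_\Theta((\bar y,\bar\lambda);(Cu,\xi))(Cv),\ \|A^*v+C^*\eta\|\le1\big\}.$$

**Remark (infinitely many parameters).** Replacing $t_k$ by $\sqrt{t_k}$ in (7) shows that $\mathcal A(u,\xi)\subset\mathcal A(0,0)$. If $\dim P=\infty$, assertion 2) therefore says that the non-directional condition $\mathcal A(0,0)=\{0\}$ is necessary and sufficient for the stable Aubin property. For non-compact $B$, Theorem 1 still applies.

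**Remark (the Gårding inequality cannot be omitted).** Let $\Gamma=X=\ell^2$, $P=\mathbb R$, $A=\operatorname{diag}(1/j)$ and $H(p,x)=Ax-pe_1$, where $e_1$ is the first unit vector. Conditions (i) and (iv) hold at the origin. Yet for $b=(1/j)_j$ the equation $H(p,x)-p^2b=0$ has no solution with $p\ne0$.

**Example (two coupled obstacle problems).** Let $\Omega\subset\mathbb R^n$ be a bounded domain and $0\le m\in L^\infty(\Omega)$, $m\ne0$. Let $\sigma_1<\sigma_2$ be the first two Dirichlet eigenvalues of $-\Delta\varphi=\sigma m\varphi$. Let $\varphi>0$ be the first eigenfunction, normalized by $\int m\varphi^2=1$, and fix $\theta\in(\sigma_1,\sigma_2)$.

Take $P=\mathbb R$, $X=Y=H_0^1(\Omega)^2$ with the Dirichlet inner product, $G=\mathrm{id}$, $\Gamma=Y_+$ and $(\bar p,\bar x)=0$. Put $H(p,x)=Ax+Bp+R(p,x)$, where

$$\langle Ax,w\rangle=\int_\Omega\nabla x_1\cdot\nabla w_1+\nabla x_2\cdot\nabla w_2+\theta m(x_1w_2+x_2w_1),\qquad\langle Bp,w\rangle=-p\int_\Omega m\varphi(w_1+w_2),$$

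and $R$ is any $C^1$ mapping with $R(0)=0$ and $\nabla R(0)=0$. Assumptions (A1)–(A3) and (L) hold, $A=A^*$, $\bar\lambda=0$ and $\mathcal K=Y_+$.

The plane $V=\{(a_1\varphi,a_2\varphi)\mid a\in\mathbb R^2\}$ is invariant under $A$ and contains the range of $B$. On $V$ the quadratic form equals $\sigma_1(a_1^2+a_2^2)+2\theta a_1a_2$. On $V^\perp$ it is at least $(1-\theta/\sigma_2)\|w\|^2$. So $A$ is nondegenerate on $X$ and $\operatorname{ind}X=1$.

1° *Critical triples.* Let $(q,u,\xi)$ solve (10). The projection $\hat u$ of $u$ onto $V$ has coefficients $a_i=\int m\varphi u_i\ge0$, so $\hat u\in\mathcal K$. Hence

$$0\le\langle Au+Bq,\hat u-u\rangle=-\langle A(u-\hat u),u-\hat u\rangle,$$

which forces $u=\hat u$. Then $\langle\xi,w\rangle=-\int m\varphi(b_1w_1+b_2w_2)$, and (10) becomes

$$a_i\ge0,\qquad b_1=\sigma_1a_1+\theta a_2-q\ge0,\qquad b_2=\theta a_1+\sigma_1a_2-q\ge0,\qquad a_ib_i=0.$$

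For $q\le0$ the only solution is $a=0$. For $q>0$ the solutions are $(q/\sigma_1,0)$, $(0,q/\sigma_1)$ and $(q,q)/(\sigma_1+\theta)$. So (i) holds.

2° *Indices.* At every critical triple except those with $a_1=a_2>0$, some $b_i$ is positive. Then $mw_i=0$ for $w\in X_1$, so $\langle Aw,w\rangle=\|w\|^2$ on $X_1$ and both indices are $0$. If $a_1=a_2>0$, then $X_1=X$, and $X_0$ contains the negative direction $(\varphi,-\varphi)$. Both indices are $1$.

By Theorem 3, $S$ has the Aubin property around the origin for every remainder $R$. For $R=0$ and $p>0$ there are three solutions, so strong regularity fails.

The non-directional adjoint condition fails as well. Take $v=(\theta\varphi,-\sigma_1\varphi)$ and $y=(t\varphi,0)$ with $t>0$. For all $(y',\lambda')\in\operatorname{gph}N_\Gamma$,

$$\langle-Av,y'-y\rangle\le0,\qquad-\langle v,\lambda'\rangle\le\frac\theta t\langle\lambda_1',y_1'-y_1\rangle.$$

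Thus $0\in A^*v+\hat D^*N_\Gamma(y,0)(v)$ for every $t>0$, although $B^*v=\sigma_1-\theta\ne0$. △

## Ad (v) Conclusion

Under (A1)–(A4) and local closedness of the graph, the directional criterion of [GO17] holds in Hilbert spaces with a weaker solvability hypothesis. Its variant (iv) describes exactly when the value and derivative of $H$ guarantee the Aubin property. For lattice cones and self-adjoint linearizations it can be checked without coderivatives, by comparing two Morse indices at each critical triple.

The necessity statements concern the stable Aubin property. For one fixed $H$, the map $S$ may have the Aubin property although (iv) fails. For non-self-adjoint $A$, the explicit test (β) is proved only to be sufficient.
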